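# A SHORT PROOF OF THE DUALITY THEOREM FOR DETECTION FILTERS WITH SIDELOBE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The problem of maximizing the output signal-to-noise ratio of a detection filter under a bound on its sidelobes is revisited. Fortmann and Athans showed that if the bound can be met strictly, the optimal unit-energy filter is unique and is obtained from an unconstrained minimization over signed measures. Their theorem is derived here from a one-line rescaling identity, without Lagrange multipliers, separation theorems or dual cones. Strict feasibility and compactness are used only to show that the dual minimum is attained. Under strict feasibility the same identity also yields a discretization result and a convergent iteration.

## 1. INTRODUCTION

A radar echo that has passed through a matched filter has sidelobes on either side of its peak, and these can mask a weaker target. The designer may therefore prescribe a ceiling for the sidelobes and ask for the best signal-to-noise ratio beneath it. The main theorem of Fortmann and Athans [1] applies when the ceiling can be met strictly. It states that this problem has a unique normalized solution, given explicitly by any minimizer of an unconstrained problem over measures, and that such a minimizer exists. This paper gives a short proof of that theorem.

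The original proof rests on the generalized Kuhn–Tucker and Lagrange duality theorems in ordered normed spaces [2]. Later work supplied numerical results [3] and a similar reduction for envelope-constrained filters [4, 5].

Three older ideas are borrowed here. Reading the solution of a system of inequalities from a least-squares residual is the method of Lawson and Hanson [6], and of Dax's proof of Farkas' lemma [7]. The use of the parallelogram law comes from the classical proof of the projection theorem [2]. The normalization in Lemma 3.2 is the one found in gauge duality [8, 9], where strong duality is obtained in finite dimensions from separation or from Fenchel's theorem. The contribution of this paper is the observation that, for the filter problem, this normalization can take the place of the duality theory. A single inequality produces the filter, proves it feasible and closes the duality gap.

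Section 2 states the two problems and Section 3 gives two inequalities. The theorem is proved in Section 4. Section 5, which is not needed for the proof, draws two consequences for computation.

## 2. Receiver model and the two optimization problems

The signal $s$ is a real continuous function on the line which vanishes outside $[0,T]$ and has unit energy. Unlabelled norms and inner products are those of $L^2[0,T]$. Put $s_t(\tau)=s(\tau+t)$ for $\tau\in[0,T]$. A filter $u\in L^2[0,T]$ has output $\langle u,s_t\rangle$ at time $t$. This is continuous in $t$, because $s$ is uniformly continuous.

Fix $\varepsilon>0$ and $0<\delta<T$, and let $K=\{t:\delta\le|t|\le T\}$ be the sidelobe region. Define the *margin* of a filter by

$$m(u)\triangleq\varepsilon\langle u,s\rangle-\max_{t\in K}|\langle u,s_t\rangle| . \tag{2-1}$$

The detection filter problem [1, (2-14)] is

$$\text{maximize }\ \langle u,s\rangle\qquad\text{subject to }\ m(u)\ge0,\quad \|u\|\le1 . \tag{2-2}$$

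Let $M$ be the space of finite signed Borel measures on $K$, with total variation norm $\|p\|_M$, and let $e_t$ be the unit mass at $t$. For $p\in M$ put $(Ap)(\tau)=\int_K s(\tau+t)\,dp(t)$. Then $Ae_t=s_t$, and by Fubini's theorem

$$\langle u,Ap\rangle=\int_K\langle u,s_t\rangle\,dp(t). \tag{2-3}$$

The dual problem [1, (4-34)], with its cost left unsquared, is

$$\text{minimize }\ \|\hat u(p)\|,\quad p\in M,\qquad\text{where }\ \hat u(p)\triangleq(1+\varepsilon\|p\|_M)\,s-Ap . \tag{2-4}$$

Its infimum will be denoted by $d$.

## 3. Two inequalities

**Lemma 3.1:** For every $u\in L^2[0,T]$ and $p\in M$,

$$\langle u,\hat u(p)\rangle\ \ge\ \langle u,s\rangle+m(u)\|p\|_M . \tag{3-1}$$

**Proof:** The integral in (2-3) is at most $\|p\|_M\max_{t\in K}|\langle u,s_t\rangle|$. Q.E.D.

**Lemma 3.2:** (Rescaling) For every real $c$ and every $p\in M$,

$$\|cs-Ap\|\ \ge\ d\,(c-\varepsilon\|p\|_M). \tag{3-2}$$

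**Proof:** Let $\theta=c-\varepsilon\|p\|_M$. If $\theta\le0$ there is nothing to prove. If $\theta>0$, then

$$cs-Ap=\theta\,\hat u(p/\theta), \tag{3-3}$$

and the right side has norm at least $\theta d$. Q.E.D.

One standard fact will be quoted, *Helly's selection theorem* [10]. If $\|p_n\|_M$ is bounded, then there is $p\in M$ such that, along a subsequence, $\int x\,dp_n\to\int x\,dp$ for every continuous $x$ on $K$. Along that subsequence $\|p\|_M\le\liminf\|p_n\|_M$.

## 4. Application to the detection filter problem

**Assumption 4.1:** Some $\bar u\in L^2[0,T]$ has $m(\bar u)>0$.

Since $\bar u$ may be scaled to have norm less than one, this is Assumption 4.2 of [1]. It implies $\langle\bar u,s\rangle>0$. The following statement contains Theorem 4.3 of [1] together with the dual characterization (4-34)–(4-38) given there.

**Theorem 4.2:** Suppose that some feasible filter for (2-2) has $\langle u,s\rangle>0$, as is the case under Assumption 4.1. Then:

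(a) Problem (2-2) has exactly one solution $u^0$. It satisfies $\|u^0\|=1$ and $\langle u^0,s\rangle=d>0$.

(b) Whenever $\|\hat u(p_n)\|\to d$, the functions $\hat u(p_n)$ converge in $L^2$ to $d\,u^0$. In particular, every solution $p^0$ of (2-4) gives

$$u^0=\hat u(p^0)/\|\hat u(p^0)\| . \tag{4-1}$$

(c) Under Assumption 4.1, problem (2-4) has a solution.

**Proof:** By (3-1), every feasible $u$ and every $p\in M$ satisfy

$$\langle u,s\rangle\le\langle u,\hat u(p)\rangle\le\|\hat u(p)\| , \tag{4-2}$$

so $d>0$. Take any sequence $w_n=\hat u(p_n)$ with $\|w_n\|\to d$.

*Convergence.* Apply (3-2) with $c=2+\varepsilon\|p_n\|_M+\varepsilon\|p_k\|_M$ and $p=p_n+p_k$. This gives $\|w_n+w_k\|\ge2d$, so by the parallelogram law

$$\|w_n-w_k\|^2\le2\|w_n\|^2+2\|w_k\|^2-4d^2\to0 .$$

Hence $w_n\to d\,u^0$ for some unit vector $u^0$.

*Value and feasibility.* Let $t\in K$ and let $a,b$ be real. Apply (3-2) with $c=1+\varepsilon\|p_n\|_M+a$ and $p=p_n-be_t$. Since $\|p\|_M\le\|p_n\|_M+|b|$, the limit $n\to\infty$ gives

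$$\|d\,u^0+as+bs_t\|\ \ge\ d+ad-\varepsilon d\,|b| . \tag{4-3}$$

The left side equals $d+a\langle u^0,s\rangle+b\langle u^0,s_t\rangle+O(a^2+b^2)$. Set $b=0$ and let $a\to0$ from both sides; then set $a=0$ and let $b\to0$ from both sides. The result is

$$\langle u^0,s\rangle=d,\qquad|\langle u^0,s_t\rangle|\le\varepsilon d . \tag{4-4}$$

Thus $u^0$ is feasible and has value $d$.

*Optimality and uniqueness.* For any feasible $u$, passing to the limit in (4-2) gives $\langle u,s\rangle\le d\langle u,u^0\rangle\le d$. Since $\|u\|\le1$, the last inequality is strict unless $u=u^0$. This proves (a). It also proves (b), because the minimizing sequence was arbitrary and may be taken constant when $p^0$ exists.

*Attainment.* Under Assumption 4.1, (3-1) gives $m(\bar u)\|p_n\|_M\le\|\bar u\|\,\|w_n\|$, so $\|p_n\|_M$ is bounded. Pass to a subsequence along which $\|p_n\|_M\to\lambda$ and $p_n$ has a Helly limit $p^0$, so that $\|p^0\|_M\le\lambda$. By (2-3), $\langle u,Ap_n\rangle\to\langle u,Ap^0\rangle$ for every $u$, and therefore

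$$d\,u^0=(1+\varepsilon\lambda)s-Ap^0 .$$

Now (3-2) reads $d\ge d\,(1+\varepsilon\lambda-\varepsilon\|p^0\|_M)$. This forces $\lambda=\|p^0\|_M$, so $\hat u(p^0)=d\,u^0$, which proves (c). Q.E.D.

### Multipliers and comparison with other proofs

The Kuhn–Tucker conditions of [1] follow from the theorem. Let $p^0$ solve (2-4), let $p_1,p_2$ be its positive and negative parts, and put $p_3=d/2$. The Lagrangian [1, (4-18)] is then

$$-\langle u,\hat u(p^0)\rangle+\tfrac d2\left(\|u\|^2-1\right)=\tfrac d2\|u-u^0\|^2-d . \tag{4-5}$$

It is least at $u^0$, where it equals $-\langle u^0,s\rangle$. Its three constraint terms are nonpositive at $u^0$ and sum to zero, so each vanishes. These are conditions (4-19) and (4-20) of [1].

In [1] the argument runs the other way. Existence comes from weak compactness, the dual cone is identified through the Riesz representation theorem and Urysohn's lemma, and two general theorems supply three multipliers. One multiplier is eliminated by calculus. The other two are shown to be mutually singular and are then merged.

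A shorter standard route is to project $s$ onto the cone $\{m\ge0\}$ and use Moreau's decomposition [11]. That settles existence and uniqueness at once. To reach (2-4), however, one must still identify the polar cone, represent its elements by pairs of positive measures through a compactness argument, and show that the optimal pair can be merged. Of these three steps only the compactness argument appears above, and only in part (c).

## 5. Approximate solution of the dual problem

Assumption 4.1 is in force throughout this section. Fix a solution $p^0$ of (2-4) and write $w=\hat u(p^0)=d\,u^0$, which is a continuous function.

Partition each half of $K$ into $n$ intervals of length $\Delta_n=(T-\delta)/n$. A *staircase measure* is one with constant density on each interval. The next statement recovers Lemma 5.1 of [1].

**Lemma 5.1:** There are staircase measures $p^n$ such that $\|\hat u(p^n)\|\to d$ and $\hat u(p^n)/\|\hat u(p^n)\|\to u^0$ uniformly on $[0,T]$.

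**Proof:** Form $q^n$ by spreading the mass $p^0(I)$ evenly over each interval $I$. Then $\|q^n\|_M\le\|p^0\|_M$. Moreover $|Ap^0-Aq^n|\le\omega(\Delta_n)\|p^0\|_M$ on $[0,T]$, where $\omega$ is the modulus of continuity of $s$. Put

$$\theta_n=1+\varepsilon\|p^0\|_M-\varepsilon\|q^n\|_M\ge1,\qquad p^n=q^n/\theta_n .$$

By (3-3), $\theta_n\hat u(p^n)=w+A(p^0-q^n)$, which tends uniformly to $w$. Hence $d\le\|\hat u(p^n)\|\le\|\theta_n\hat u(p^n)\|\to d$. Normalizing removes the factor $\theta_n$ and gives the second assertion. Q.E.D.

### An iteration without line search

The following scheme adapts the normalized perceptron, whose rate of convergence to a point of minimum norm is given by Ramdas and Peña [12, proof of Theorem 4]. Put $R=\|\bar u\|/m(\bar u)$ and $B=1+(1+\varepsilon)R$, and iterate

$$v_0=0,\qquad v_{k+1}=v_k+\hat u(q_k). \tag{5-1}$$

Here $q_k=0$ if $m(v_k)\ge0$. Otherwise $q_k=\sigma Re_t$, where $\sigma=\pm1$ and $t\in K$ are chosen to maximize $\sigma\langle v_k,s_t\rangle$.

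**Theorem 5.2:** For $k\ge1$ let $Q_k=\sum_{j<k}q_j$ and $\theta_k=k+\varepsilon\sum_{j<k}\|q_j\|_M-\varepsilon\|Q_k\|_M$. Then

$$\|v_k/k-d\,u^0\|\le B/\sqrt k,\qquad\|\hat u(Q_k/\theta_k)\|\le d+B/\sqrt k . \tag{5-2}$$

**Proof:** Since $d\le\|\hat u(0)\|=1$, inequality (3-1) with $u=\bar u$ gives $\|p^0\|_M\le R$. The choice of $q_k$ and (3-1) then give

$$\langle v_k,\hat u(q_k)\rangle=\langle v_k,s\rangle+R\min\{m(v_k),0\}\le\langle v_k,s\rangle+m(v_k)\|p^0\|_M\le\langle v_k,w\rangle .$$

Also $\langle w,\hat u(q_k)\rangle\ge\langle w,s\rangle=\|w\|^2$, by (3-1) and (4-4). So $z_k=\hat u(q_k)-w$ satisfies $\langle v_k,z_k\rangle\le0\le\langle w,z_k\rangle$. The second of these inequalities and $\|s_t\|\le1$ give $\|z_k\|\le\|\hat u(q_k)\|\le B$. Therefore

$$\|v_{k+1}-(k+1)w\|^2=\|v_k-kw+z_k\|^2\le\|v_k-kw\|^2+B^2 ,$$

and the first bound follows by induction. The second follows from the first, because $v_k=\theta_k\hat u(Q_k/\theta_k)$ by (3-3) and $\theta_k\ge k$. Q.E.D.

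## 6. Conclusion

The detection filter theorem of Fortmann and Athans has been proved in full from the rescaling identity (3-3), elementary Hilbert space geometry and Helly's selection theorem. Existence, uniqueness and equality of the primal and dual values require only a feasible filter with positive output at $t=0$. Strict feasibility adds a minimizing measure, and with it the approximation results of Section 5.

Two other topics of [1] have not been treated: its particular steepest descent scheme, to which (5-1) is an alternative, and the separate estimation problem outlined in its Section 6.
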